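# Exponentially Many Turning Points on KKT Homotopy Paths of Rescaled Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dutta, Das and Jana proposed to solve the linear complementarity problem LCP$(q,A)$ by a homotopy built on the Karush–Kuhn–Tucker (KKT) conditions of the associated quadratic program. We show that its path has no turning points for all $q$ and all initial points if and only if $A$ is positive semidefinite. Our main result is an exponential lower bound that needs no specially constructed matrix. Let $A$ be any real matrix with an off-diagonal block of rank $k$. Multiplying suitable columns of $A$ by one large number produces, for a suitable $q$ and an open set of initial points, at least $3^k-1$ turning points. This operation only changes the units of the variables, and the factor is polynomial in the order $n$ and in certain norms and condition numbers. Almost every matrix has $k=\lfloor n/2\rfloor$, while no regular path has more than $3n\,8^n$ turning points. The vector $q$ may be prescribed if its feasible region has a suitably nondegenerate face on which $k$ complementary pairs vanish. For Gaussian matrices with diagonal shift $7\sqrt{n\log n}$, with high probability every $q$ qualifies, with $k=\lfloor n/25\rfloor$.

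**Keywords:** Linear complementarity problem, homotopy method, turning point, diagonal scaling, lower bound.

**AMS subject classifications:** 90C33, 65H20, 90C60.

## 1 Introduction

Homotopy methods go back to Eaves and Saigal [5] and, in their probability-one form, to Chow, Mallet-Paret and Yorke [2]. They deform an easy system into a given one and follow a curve of solutions. The parameter need not be monotone along this curve. A point where it changes direction is called a turning point, and a method that stays close to the curve has to pass all of them.

Dutta, Das and Jana [4] applied this approach to the KKT conditions of
$$\min\{x^t(Ax+q):\ x\ge0,\ Ax+q\ge0\}.$$
Their homotopy is related to the combined homotopy of Feng, Lin and Yu [8]. Its purpose is to process more matrix classes than earlier homotopies for LCP$(q,A)$. Their analysis concerns smoothness, boundedness and limit points of the path. We ask whether it can be improved to a polynomial bound on the work needed to follow the path, at least on well-behaved classes.

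Exponential lower bounds are known for several other paths. Murty [17] gave one for complementary pivoting, and Fathi [7] obtained one with symmetric positive definite matrices. Allamigeon et al. [1] constructed linear programs whose central paths require exponentially many straight segments. The closest result to ours is due to Goldberg, Papadimitriou and Savani [11], who constructed Brouwer functions and games whose linear homotopies reverse direction exponentially often. In all of these works the matrix or the map is designed for the lower bound.

Here the matrix is given, and we change only the units of the variables. For almost every matrix, some choice of units, right-hand side and open set of initial points gives $2^{\Omega(n)}$ turning points. Under a condition on the faces of the feasible region, the right-hand side may be given as well. Positive column scaling preserves the classes of $P$-, $P_*$-, $M$-, $N$-, $Q$- and nondegenerate matrices, so none of them admits a polynomial bound valid for almost all initial points.

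The resulting problems can be easy for other methods. Kojima et al. [15] solve $P_*(\kappa)$ problems in time polynomial in $\kappa$ and the input length. Ma, Végh and Vladu [16] improved the dependence on $\kappa$, and E.-Nagy and Végh [6] replaced $\kappa$ by its best value over diagonal scalings. Our examples have polynomially bounded $\kappa$ and are rescaled positive definite matrices.

Section 2 fixes notation and proves a counting lemma. In Section 3 we characterize the matrices without turning points, prove the lower and upper bounds, and draw a consequence for path-following algorithms. Section 4 contains examples, and Section 5 concludes.

## 2 Preliminaries

The vector of ones is $e$, the identity matrix is $I$, and $\|\cdot\|$ is the Euclidean or spectral norm. We write $X=\operatorname{diag}(x)$, and similarly $W,Z_1,Z_2$. Quotients of vectors are componentwise. The submatrix of $A$ with rows in $K$ and columns in $J$ is $A_{KJ}$.

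Given $A\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the problem LCP$(q,A)$ asks for $x$ with
$$x\ge0,\qquad w=Ax+q\ge0,\qquad x^tw=0.$$
Put $\mathcal F=\{x:x>0,\ Ax+q>0\}$ and $\mathcal F_1=\mathcal F\times\mathbb R^n_{++}\times\mathbb R^n_{++}$. The matrix $A$ is

- *positive semidefinite* (PSD) if $x^tAx\ge0$ for all $x$, where symmetry is not required;
- a *$P$-matrix*, a *$P_0$-matrix* or *nondegenerate* if all its principal minors are positive, nonnegative or nonzero, respectively;
- an *$M$-matrix* if it is a $P$-matrix with nonpositive off-diagonal entries;
- a *$P_*(\kappa)$-matrix* if, for every $x$, the sum $\sum_i x_i(Ax)_i$ becomes nonnegative when its positive terms are multiplied by $1+4\kappa$.

The *off-diagonal rank* $\rho(A)$ is the largest rank of $A_{KJ}$ over all partitions $(K,J)$ of the indices. It is attained with $|K|=\rho(A)$, since indices of redundant rows can be moved to $J$. Almost every matrix, and almost every symmetric matrix, has $\rho(A)=\lfloor n/2\rfloor$.

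Once a partition is fixed, we write
$$B=A_{KJ},\qquad M=A_{JJ},\qquad A[S]=\begin{bmatrix}A_{KK}&SB\\ A_{JK}&SM\end{bmatrix}\quad(S>0).$$
Thus LCP$(q,A[S])$ is LCP$(q,A)$ with $x_J$ measured in different units.

We use three known results.

**Lemma 2.1** (parametrized Sard theorem [2]). Let $\Phi(a,u)$ be a $C^\infty$ map on a product of open sets, with $0$ as a regular value. Then $0$ is a regular value of $\Phi(a,\cdot)$ for almost every $a$.

**Lemma 2.2** (Bézout's inequality [10]). A system of $m$ polynomial equations in $\mathbb C^m$ has at most as many isolated solutions as the product of its degrees.

**Lemma 2.3** (Gordon [13]). If $B\in\mathbb R^{k\times m}$ has independent standard Gaussian entries, then
$$\mathbb E\min_{\|y\|=1}\|B^ty\|_1\ \ge\ m\sqrt{2/\pi}-\sqrt{mk}.$$

The next lemma counts the oscillations of a parameter shared by $k$ nested S-shaped curves. The idea is classical. It is the recursion of the ternary Gray code and of the Tower of Hanoi with adjacent moves [14]. Related configurations occur in the mountain climbing problem [12] and in chains of bistable elements [18]. We need a version that tolerates errors.

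**Lemma 2.4.** Let $L_k<\dots<L_1<U_1<\dots<U_k$ have consecutive gaps larger than $2\varepsilon>0$, and let $\mu<c_i$ for all $i$. Let $\tau,u_1,\dots,u_k$ be continuous on $[0,1]$. Suppose that, at every time and for every $i$,
$$
\begin{aligned}
u_i\le c_i&\ \Rightarrow\ \tau\ge L_i-\varepsilon,&\qquad u_i=c_i&\ \Rightarrow\ \tau\ge U_i-\varepsilon,\\
u_i\ge\mu&\ \Rightarrow\ \tau\le U_i+\varepsilon,& u_i=\mu&\ \Rightarrow\ \tau\le L_i+\varepsilon.
\end{aligned}\tag{2.1}
$$
If $\tau(0)<L_k-\varepsilon$ and $\tau(1)>U_k+\varepsilon$, there are times $s_0<\dots<s_{3^k}$ with $\tau(s_j)\le L_1+\varepsilon$ for even $j$ and $\tau(s_j)\ge U_1-\varepsilon$ for odd $j$. Moreover, $u_1$ crosses $[\mu,c_1]$ at least $3^{k-1}$ times.

*Proof.* For $i\ge1$, call a time *$i$-low* if $\tau<L_i-\varepsilon$ and *$i$-high* if $\tau>U_i+\varepsilon$. Call it $0$-low if $\tau\le L_1+\varepsilon$ and $0$-high if $\tau\ge U_1-\varepsilon$. An $i$-low time is $(i-1)$-low, and likewise for high times. An *$i$-passage* is an interval with one $i$-low end and one $i$-high end.

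Take an $i$-passage with $i\ge1$ and traverse it from its low end. By (2.1), $u_i$ starts above $c_i$ and ends below $\mu$. It therefore takes the value $c_i$ and afterwards the value $\mu$. By (2.1) and the gap condition, the first of these times is $(i-1)$-high and the second is $(i-1)$-low. Hence the interval splits into three $(i-1)$-passages.

The interval $[0,1]$ is a $k$-passage. It thus splits into $3^{k-1}$ $1$-passages, on each of which $u_1$ crosses $[\mu,c_1]$, and into $3^k$ $0$-passages. ∎

## 3 Main results

We begin with the two homotopies that we compare. The homotopy of Wang et al. for $P_*$-matrices, recalled in [4, (3.4)], is
$$(1-\lambda)(Ax+q)-w+\lambda w^0=0,\qquad Xw=\lambda X^0w^0,\tag{3.1}$$
with independent variables $x,w>0$. Its Jacobian in $(x,w)$ is nonsingular whenever $W+(1-\lambda)XA$ is. This holds for every $P_0$-matrix, so (3.1) has no turning points on that class.

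From now on $w=Ax+q$ and $Q=A+A^t$. For $y=(x,z_1,z_2)$ and an initial point $y^0=(x^0,z_1^0,z_2^0)\in\mathcal F_1$, the homotopy of [4] is
$$
H(y,y^0,\lambda)=\begin{bmatrix}(1-\lambda)(Qx+q-z_1-A^tz_2)+\lambda(x-x^0)\\ Z_1x-\lambda Z_1^0x^0\\ Z_2w-\lambda Z_2^0w^0\end{bmatrix}=0,\tag{3.2}
$$
where $w^0=Ax^0+q$. We consider zeros in $\mathcal F_1\times(0,1]$ and write $\nu=\lambda/(1-\lambda)$.

Let $\Gamma$ be the component of the zero set containing $(y^0,1)$. Call $y^0$ *regular* if $0$ is a regular value of $H(\cdot,y^0,\cdot)$. A *turning point* is a local extremum of $\lambda$ on $\Gamma$ other than $(y^0,1)$.

**Remark 3.1.** Limit points of $\Gamma$ at $\lambda=0$ are KKT points of the quadratic program. They solve the LCP when $A$ is row sufficient [3], a class that contains all $P$- and $P_*(\kappa)$-matrices. The same conclusion is asserted in [4] for all $P_0$-matrices and all nondegenerate matrices, but it fails in that generality. Take $q=(1,-1)^t$ and $A=\left[\begin{smallmatrix}1&0\\1&-a\end{smallmatrix}\right]$. This matrix is $P_0$ for $a=0$ and nondegenerate for $a=1$. In both cases $(3,1)^t$ is strictly feasible, yet there is no solution, because $x_1w_1=0$ forces $w_2<0$. We do not use the convergence theorems of [4].

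We first record the facts about $\Gamma$ that we need, together with an upper bound.

**Lemma 3.1.** Suppose $\mathcal F\neq\emptyset$.

(a) For every $y^0\in\mathcal F_1$ and $\lambda_0>0$, the zeros with $\lambda\ge\lambda_0$ form a compact set.

(b) For fixed $z_1^0,z_2^0>0$, the point $y^0$ is regular for almost every $x^0\in\mathcal F$.

(c) If $y^0$ is regular, then $\Gamma$ is an analytic arc along which $\lambda\to0$, and it has at most $3n\,8^n$ turning points.

*Proof.* (a) At $\lambda=1$ the only zero is $y^0$, and $\partial H/\partial y$ is nonsingular there. For $\lambda<1$, multiplying the first block of (3.2) by $(x-x^0)^t/(1-\lambda)$ gives
$$\nu\|x-x^0\|^2+2x^tw+z_1^tx^0+z_2^tw^0=\lambda\big((z_1^0)^tx^0+(z_2^0)^tw^0\big)+q^tx+(x^0)^t(Qx+q).$$
All terms on the left are nonnegative, and the right side is affine in $x$. For $\lambda\ge\lambda_0$ this bounds $x$, and then $z_1$ and $z_2$. The last two blocks keep the zeros away from the boundary of $\mathcal F_1$.

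(b) Eliminate $z_1,z_2$ using the last two blocks. The derivative of the first block with respect to $x^0$ becomes
$$-\lambda I-\lambda(1-\lambda)\big(X^{-1}Z_1^0+A^tW^{-1}Z_2^0A\big),$$
which is negative definite. Lemma 2.1 applies.

(c) The set $\Gamma$ is a connected analytic one-manifold with exactly one boundary point, so it is a half-line. By (a), $\lambda\to0$ along it.

Turning points solve $H=0$, $\det(\partial H/\partial y)=0$. Near a point of $\Gamma$, the complex zero set of $H$ is a smooth curve on which $\lambda$ is nonconstant. On that curve the determinant vanishes exactly where $d\lambda=0$. Hence turning points are isolated complex solutions of $3n$ quadratic equations and one equation of degree at most $3n$. Apply Lemma 2.2. ∎

When $\mathcal F\ne\emptyset$, let $\theta(q,A)$ be the largest $m$ for which there is a nonempty open subset of $\mathcal F_1$ whose regular points all give at least $m$ turning points. Replacing $(q,y^0,y)$ by $(Sq,Sy^0,Sy)$ preserves (3.2). Therefore
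$$\theta(Sq,A)=\theta(q,A)\le3n\,8^n\qquad(S>0).\tag{3.3}$$

We now determine when the path is always monotone.

**Theorem 3.1.** We have $\theta(q,A)=0$ for every $q$ with $\mathcal F\ne\emptyset$ if and only if $A$ is PSD. In that case every initial point is regular and gives no turning point.

*Proof.* Block elimination gives
$$\det\frac{\partial H}{\partial y}=\det(XW)\det\!\big(\lambda I+(1-\lambda)(Q+X^{-1}Z_1+A^tW^{-1}Z_2A)\big).\tag{3.4}$$
If $A$ is PSD, this is positive, so $\lambda$ is a local coordinate on the zero set.

Now suppose that $Q$ has least eigenvalue $-\nu_*<0$, and put $\lambda_*=\nu_*/(1+\nu_*)$. Choose a corresponding unit eigenvector $v$ of minimal support, and let $T=\{i:v_i=0\}$. By minimality, every vector of this eigenspace that vanishes on $T$ is a multiple of $v$.

**Step 1: the vector $q$.** Let $g=\hat w+A^t\hat x$ have least norm subject to $\hat w\ge e$ and $\hat x\ge e$. The optimality conditions give $g\ge0$ and $Ag\ge0$. Put
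$$q=\hat w-A\hat x,\qquad x^*=\hat x+g/\nu_*.$$
Then $\hat x,x^*\in\mathcal F$ and $g=Q\hat x+q$. Consequently
$$Qx+q+\nu_*(x-x^*)=0\quad\text{on the line }x(s)=\hat x+sv.\tag{3.5}$$
Since $v^tAv<0$, we have $v_i(Av)_i<0$ for some $i$. So the line meets $\mathcal F$ in a bounded interval $s_-<s<s_+$ containing $0$. Replacing $v$ by $-v$ if necessary, assume $s_0:=v^t(x^*-\hat x)\le0$.

**Step 2: the weights.** For $a,b\ge0$ put $\psi(x)=X^{-1}a+A^tW^{-1}b$ and $h(s)=v^t\psi(x(s))$. For $\max(s_0,s_-)<s_1<s_+$ put
$$E(s)=\frac{h(s)-h(s_1)}{s-s_0}\qquad(s_1\le s<s_+).$$
First give weight one to a constraint that vanishes at $s_-$, and weight zero to the others. Then $h(s)=1/(s-s_-)$. As $s_1\downarrow\max(s_0,s_-)$,
$$(s_1-s_-)E(s)=-\frac{s-s_1}{(s-s_-)(s-s_0)}\ \longrightarrow\ -\frac1{s-\min(s_0,s_-)}.$$
The limit is negative and strictly increasing. We can therefore fix $s_1<s_2<s_3<s_+$ with
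$$E(s_2)<E(s_3)<E(s_1)=0.\tag{3.6}$$
Perturb $a,b$ to be strictly positive while keeping (3.6).

**Step 3: the initial point.** Let $e_T$ be the indicator vector of $T$, and let $\chi(x)=X^{-1}e_T$. This vector is orthogonal to $v$ and constant along the line. For $\gamma,\eta>0$ define
$$x^0=x^*-\frac{\lambda_*}{\nu_*}\big(\gamma\chi(\hat x)+\eta\psi(x(s_1))\big),\qquad z_1^0=\frac{\gamma e_T+\eta a}{x^0},\qquad z_2^0=\frac{\eta b}{w^0}.$$
Fix $\gamma$ so small that $x^0\in\mathcal F$ for all small $\eta\ge0$. For $\lambda<1$, equation (3.2) reduces to
$$Qx+q+\nu(x-x^0)-\lambda\big(\gamma\chi(x)+\eta\psi(x)\big)=0.\tag{3.7}$$
By construction, $(x,\nu)=(x(s_1),\nu_*)$ is a solution.

For $\eta>0$ and $\nu\ge\nu_*$, the left side of (3.7) is the gradient of a strictly convex function, and (3.4) is positive. So there is at most one zero for each $\lambda\in[\lambda_*,1]$. By the implicit function theorem and Lemma 3.1(a), these zeros form an arc starting at $(y^0,1)$. It must end at the zero with $x=x(s_1)$.

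**Step 4: the turn.** At $\eta=0$, every $(x(s),\nu_*)$ solves (3.7). The derivative in $x$ there is
$$Q+\nu_*I+\lambda_*\gamma\operatorname{diag}(\chi)^2,$$
which is PSD with kernel spanned by $v$. The derivative in $\nu$ has $v$-component $s-s_0$, which is positive on $[s_1,s_3]$.

Apply the implicit function theorem uniformly on this interval. For small $\eta$ it gives an arc $(x_\eta(s),\nu_\eta(s))$ of solutions with $v^t(x_\eta(s)-\hat x)=s$. The arc starts at $(x(s_1),\nu_*)$ and tends to $(x(s),\nu_*)$ as $\eta\to0$. The $v$-component of the left side of (3.5) vanishes for every $x$. Hence the $v$-component of (3.7) reads
$$(\nu-\nu_*)\,v^t(x-x^0)=\eta\big(\lambda v^t\psi(x)-\lambda_*h(s_1)\big).$$
It follows that $(\nu_\eta(s)-\nu_*)/\eta\to\lambda_*E(s)$. By (3.6), for small $\eta>0$ the parameter is smaller at $s_2$ than at $s_1$ and at $s_3$.

The two arcs form a compact initial part of $\Gamma$ on which the Jacobian of $H$ has full rank. This part, and the strict inequalities just obtained, persist under small changes of $y^0$. Thus $\theta(q,A)\ge1$. ∎

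Positive semidefiniteness depends on the units of $x$. Our main theorem shows how much can be lost by changing them. Below, $c$ denotes a sufficiently large absolute constant.

**Theorem 3.2.** Let $(K,J)$ be a partition with $|K|=k\ge1$ and $\operatorname{rank}B=k$. Suppose that there is a point $\bar x$, with $\bar w=A\bar x+q$, such that
$$\bar x_K=\bar w_K=0,\qquad \bar x_J>0,\qquad\bar w_J>0,$$
and $P=\operatorname{diag}(\bar w_J)+\operatorname{diag}(\bar x_J)M$ is nonsingular. Let $R\ge2$ be an upper bound for $n$, $\|A\|$, $\|(BB^t)^{-1}\|$, $\|P^{-1}\|$ and all $\bar x_j^{\pm1},\bar w_j^{\pm1}$ with $j\in J$. Then
$$\theta(q,A[S])\ge3^k-1\qquad\text{for every }S\ge R^c.$$

The matrix $P$ is always nonsingular when $M$ is a $P_0$-matrix. The other hypotheses hold whenever the feasible region has a nondegenerate vertex at which both members of $k$ complementary pairs vanish. One takes $\bar x$ in the relative interior of the face defined by those $2k$ constraints.

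The idea of the proof is that rescaling separates the $k$ pairs, however they are coupled in $A$. Near the face, the indices in $J$ contribute an almost constant cost $\beta$ per unit of each $w_i$, $i\in K$. Each pair then nearly satisfies the stationarity conditions of
$$(x_i+\beta)w_i-b_i\log w_i+\tfrac{\nu}{2}(x_i-x_i^0)^2,\qquad x_i\ge0.$$
These conditions describe an S-shaped curve, and the initial point can be chosen to nest the $k$ curves. The next lemma proves this with error bounds, for all approximate zeros of $H$.

**Lemma 3.2.** Let $K=\{1,\dots,k\}$ and $\operatorname{rank}B=k\ge1$. Suppose that $\beta>0$, $\xi,\sigma,\zeta_2\in\mathbb R^J_{++}$ and $\zeta_1\in\mathbb R^J_+$ satisfy
$$\sigma-\zeta_1+M^t(\xi-\zeta_2)=\beta B^te,\tag{3.8}$$
$$G:=M+M^t+\operatorname{diag}(\zeta_1/\xi)+M^t\operatorname{diag}(\zeta_2/\sigma)M\ \text{ is positive definite}.\tag{3.9}$$
Let $R\ge2$ bound $n$, $\|A\|$, $\|(BB^t)^{-1}\|$, $\|G^{-1}\|$, $\beta^{\pm1}$ and all $\xi_j^{\pm1},\sigma_j^{\pm1},\zeta_{2j}^{\pm1},\zeta_{1j}$. Put $q_K=-B\xi$ and $q_J=\sigma-M\xi$, and let $S=N^2\ge R^c$.

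Then LCP$(Sq,A[S])$ has an initial point $y^0\in\mathcal F_1$ with
$$z^0_{1K}=z^0_{2K}=e,\qquad z_{1J}^0=S\zeta_1+e,\qquad z_{2J}^0=\zeta_2\tag{3.10}$$
for which the following statements hold.

(a) Along every continuous curve from $\lambda=1$ to $\lambda\le1/2$ in
$$\mathcal N=\{(y,\lambda)\in\mathcal F_1\times(0,1]:\ \|H(y,y^0,\lambda)\|_\infty\le1/S\},$$
the quantity $\tau=N(1-\lambda)/\lambda$ crosses $[1/3,1]$ at least $3^k$ times, in alternating directions. The coordinate $x_1$ crosses $[\beta,7\beta]$ at least $3^{k-1}$ times.

(b) Every point within distance $S^{-3}$ of $y^0$ lies in $\mathcal F_1$ and, if regular, gives at least $3^k-1$ turning points.

*Proof.* In this proof $O(f)$ denotes a quantity of norm at most $R^{c'}f$, where $c'$ is an absolute constant independent of $c$. We choose $c$ last. In particular, terms of size $O(N^{-1/4})$ can be made smaller than any fixed power of $1/R$.

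Put $\delta=x_J-\xi$. The slacks of LCP$(Sq,A[S])$ are
$$w_K=A_{KK}x_K+SB\delta,\qquad w_J=A_{JK}x_K+S(\sigma+M\delta).\tag{3.11}$$
For $i\in K$ define
$$t_i=i+3,\qquad x_i^0=\beta t_i^2,\qquad b_i=N\beta^2t_i^3.$$
Set
$$x_J^0=\xi+S^{-1}B^t(BB^t)^{-1}(b-A_{KK}x_K^0)=\xi+O(N^{-1}).$$
Then $w_K^0=b$ and $w_J^0/S=\sigma+O(N^{-1})$. Together with (3.10), this defines $y^0\in\mathcal F_1$.

Write $u_i=x_i/\beta$ and
$$\varphi_i(u)=\frac{(t_i^2-u)(1+u)}{t_i^3}.$$
Consider a point of $\mathcal N$ with $\tau\le k+3$ that satisfies
$$\|\delta\|\le N^{-1/4},\qquad u_i\le t_i^2+1\quad(i\in K).\tag{3.12}$$
We claim that $\delta=O(N^{-1/2})$ and that, for every $i\in K$,
$$
\begin{aligned}
\tau&\ge\varphi_i(u_i)-O(N^{-1/2}),\\
\tau&=\varphi_i(u_i)+O(N^{-1/2})\qquad\text{if }u_i\ge N^{-1/2}.
\end{aligned}\tag{3.13}
$$

If $\tau=0$, then $x=x^0+O(N^{-2})$ and the claim is immediate. Assume $\tau>0$, so that $\nu=N/\tau$ and $\lambda=1-O(N^{-1})$. Absorb the residual of the first block of $H$ into $x^0$. With $p=x-z_2$, we obtain
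$$w-z_1+A[S]^tp+\nu(x-\tilde x)=0,\qquad\tilde x=x^0+O(N^{-2}).\tag{3.14}$$

**Step 1: the equations indexed by $J$.** The last two blocks of $H$, with (3.11) and (3.12), give
$$
\begin{aligned}
z_{1J}/S&=\zeta_1-\operatorname{diag}(\zeta_1/\xi)\,\delta+O(\|\delta\|^2+N^{-1}),\\
z_{2J}&=\zeta_2-\operatorname{diag}(\zeta_2/\sigma)M\delta+O(\|\delta\|^2+N^{-1}).
\end{aligned}
$$
In particular $p_J=O(1)$. By (3.8) and (3.9),
$$(w_J-z_{1J})/S+M^tp_J=\beta B^te+G\delta+O(\|\delta\|^2+N^{-1}).$$
Put
$$d=x_J-\tilde x_J=\delta+O(N^{-1}),\qquad\pi=p_K+\beta e,\qquad\omega=\nu/S=1/(N\tau).$$
Dividing the $J$-part of (3.14) by $S$ yields
$$(G+\omega I)d+B^t\pi=O(\|d\|^2+N^{-1}).\tag{3.15}$$

**Step 2: an energy estimate.** By (3.11) and the choice of $x_J^0$, we have $SBd=w_K-\tilde b$ with $\tilde b=b+O(1)$. Hence $b_i/2\le\tilde b_i\le2b_i$. The third block of $H$ gives
$$w_iz_{2i}=b_i\big(1+O(N^{-1})\big)\qquad(i\in K).\tag{3.16}$$
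Therefore
$$
\begin{aligned}
\pi_i(w_i-\tilde b_i)&=(x_i+\beta)w_i+z_{2i}\tilde b_i-z_{2i}w_i-(x_i+\beta)\tilde b_i\\
&\ge\beta w_i+\tfrac12b_iz_{2i}-O(N).
\end{aligned}
$$
Multiply (3.15) by $d^t$. Since $\|d\|\le2N^{-1/4}$ and $d^tGd\ge\|d\|^2/R$, the cubic error can be absorbed on the left. We get
$$\Big(\frac1{2R}+\omega\Big)\|d\|^2+\frac1{N^2}\sum_{i\in K}\Big(\beta w_i+\tfrac12b_iz_{2i}\Big)\le O(N^{-1}).$$
All terms on the left are nonnegative, so
$$d=O(N^{-1/2}),\qquad w_K=O(N),\qquad z_{2K}=O(1).\tag{3.17}$$
This proves the claimed bound on $\delta$, and also $p_K=O(1)$.

**Step 3: the equations indexed by $K$.** Suppose first that $\tau\ge1/N$. Then $\omega\le1$. Since $B$ has full row rank, (3.15) and (3.17) give $\pi=O(N^{-1/2})$. In other words, $z_{2i}=\beta(1+u_i)+O(N^{-1/2})$. By (3.16),
$$\frac{\tau w_i}{N\beta}=\frac{\tau t_i^3}{1+u_i}+O(N^{-1/2}).\tag{3.18}$$
If $\tau<1/N$, both main terms in (3.18) are $O(N^{-1})$ by (3.17). So (3.18) holds in that case too.

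The columns of $A[S]$ indexed by $K$ are unscaled, and $p=O(1)$. Multiplying the $i$th equation of (3.14) by $\tau/(N\beta)$ therefore gives
$$t_i^2-u_i=\frac{\tau(w_i-z_{1i})}{N\beta}+O(N^{-1}).$$
Substituting (3.18), we find
$$\tau=\varphi_i(u_i)+\frac{\tau(1+u_i)z_{1i}}{N\beta t_i^3}+O(N^{-1/2}).$$
The middle term is positive. The second block of $H$ gives $z_{1i}=O(1/u_i)$, so this term is $O(N^{-1/2})$ when $u_i\ge N^{-1/2}$. This proves (3.13).

**Step 4: counting.** Take a curve as in (a), and stop it when $\tau$ first reaches $k+3$. At its start, (3.12) holds strictly. Equality cannot occur later. Indeed, as long as (3.12) holds, we have $\delta=O(N^{-1/2})$, and $u_i=t_i^2+1$ would give $\tau<0$ by (3.13). Thus (3.13) holds on the whole stopped curve.

The parabola $\varphi_i$ has its maximum at $c_i=(t_i^2-1)/2$. Put $\mu=N^{-1/2}$ and
$$L_i=\varphi_i(0)=\frac1{t_i},\qquad U_i=\varphi_i(c_i)=\frac{t_i}4+\frac1{2t_i}+\frac1{4t_i^3}.$$
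Then (3.13) implies (2.1) with some $\varepsilon=O(N^{-1/2})$. Moreover,
$$0<L_k<\dots<L_1=\tfrac14<\tfrac{289}{256}=U_1<\dots<U_k<k+3,$$
and all consecutive gaps are at least $(k+3)^{-2}$. For large $c$, Lemma 2.4 applies. Since $c_1=15/2$, it gives (a).

Finally, moving $y^0$ by at most $S^{-3}$ changes $w^0$ by $O(S^{-2})$, so the new point lies in $\mathcal F_1$. It changes $H$ by $O(S^{-2})$, uniformly in $(y,\lambda)$. The path of the new point therefore lies in $\mathcal N$. If the point is regular, its path reaches $\lambda=1/2$ by Lemma 3.1(c), and (b) follows from (a). ∎

*Proof of Theorem 3.2.* Put
$$\xi=\zeta_2=\bar x_J,\qquad\sigma=\bar w_J,\qquad\beta=R^{-8},\qquad\zeta_1=\sigma-\beta B^te.$$
Then $\zeta_1>0$, equation (3.8) holds, and the vector $q$ of Lemma 3.2 is the given one. Also
$$G=P^t\operatorname{diag}(\xi_j\sigma_j)^{-1}P-\beta\operatorname{diag}\big((B^te)/\xi\big).$$
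The first matrix has least eigenvalue at least $R^{-4}$, and the second has norm at most $R^{-5}$. Hence (3.9) holds, with $\|G^{-1}\|\le2R^4$. Apply Lemma 3.2 with $R^8$ in place of $R$, and use (3.3). ∎

We now apply the theorem to an arbitrary matrix. Part (b) below uses the initial multipliers chosen in all the numerical examples of [4].

**Corollary 3.1.** Let $A$ be any real matrix with $k=\rho(A)\ge1$. Choose $(K,J)$ with $|K|=\operatorname{rank}B=k$, and let $R\ge2$ bound $n$, $\|A\|$ and $\|(BB^t)^{-1}\|$.

(a) There is a $q$ with $\theta(q,A[S])\ge3^k-1$ for all $S\ge R^c$.

(b) Suppose also that $M$ is nonsingular, as it is for nondegenerate $A$, and that $\|M^{-1}\|\le R$. Then there is a $q$ with the following property for every $S\ge R^c$. The path for LCP$(Sq,A[S])$ with $z_1^0=z_2^0=e$ has at least $3^k-1$ turning points for almost every $x^0$ in a nonempty open set.

*Proof.* (a) Take $\bar x_K=\bar w_K=0$, $\bar x_J=e$, $\bar w_J=(R+1)e$ and $q=\bar w-A\bar x$. Then $\|P^{-1}\|\le1$, and Theorem 3.2 applies.

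(b) Take
$$\beta=R^{-5},\quad\sigma=\beta e,\quad\zeta_1=0,\quad\zeta_2=e,\quad\xi=e+\beta(M^t)^{-1}(B^te-e).$$
Then (3.8) holds and $\|\xi-e\|<1/2$. The least eigenvalue of $G=M+M^t+\beta^{-1}M^tM$ is at least $R^3-2R\ge4$. The multipliers in (3.10) all equal one. Apply Lemmas 3.2 and 3.1(b). ∎

In particular, for almost every $A\in\mathbb R^{n\times n}$, and for almost every symmetric positive definite $A$,
$$3^{\lfloor n/2\rfloor}-1\ \le\ \max_{q,D}\theta(q,AD)\ \le\ 3n\,8^n,\tag{3.19}$$
where $D$ ranges over positive diagonal matrices and $q$ over vectors with $\mathcal F\neq\emptyset$.

If the required face occurs in the recession cone of the feasible region, then no choice of $q$ is needed.

**Corollary 3.2.** Suppose that $|K|=\operatorname{rank}B=k\ge1$, that $M$ is a $P_0$-matrix, and that some $v>0$ satisfies $Bv=0$ and $Mv>0$. Then for every $q\in\mathbb R^n$ we have $\theta(q,A[S])\ge3^k-1$ for all sufficiently large $S$. If $M$ is PSD, the threshold for $S$ is polynomial in $n$, $\|A\|$, $\|q\|$, $\|(BB^t)^{-1}\|$ and the largest of the numbers $v_j^{\pm1}$, $1/(Mv)_j$.

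*Proof.* Put $\bar x_K=0$ and $\bar x_J=hv-B^t(BB^t)^{-1}q_K$. Then $\bar w_K=0$. A value of $h$ polynomial in the listed quantities gives $\bar x_J\ge e$ and $\bar w_J\ge e$. The matrix
$$P=\operatorname{diag}(\bar x_J)\big(\operatorname{diag}(\bar w_J/\bar x_J)+M\big)$$
is nonsingular because $M$ is $P_0$. If $M$ is PSD, then $\|P^{-1}\|\le\max_j\bar x_j/\bar w_j$. Apply Theorem 3.2. ∎

### 3.1 Algorithms

Following [1], we measure the work of a path-following algorithm by the number of straight segments that it uses inside a neighbourhood of the path.

**Corollary 3.3.** For the problem and the initial point of Lemma 3.2, every polygonal curve in $\mathcal N$ from $\lambda=1$ to $\lambda\le1/2$ has at least $3^k$ segments and length at least $2\beta\,3^k$.

*Proof.* The function $\tau$ is monotone on each segment, and it has $3^k$ alternating crossings of $[1/3,1]$. Each of the $3^{k-1}$ crossings by $x_1$ contributes at least $6\beta$ to the length. ∎

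The bound does not depend on the rule for choosing step lengths. When $R$ and $S$ are polynomial in $n$, the permitted residual $1/S$ and the radius $S^{-3}$ of the set of initial points are inverse polynomial.

**Remark 3.2.** Suppose that $A$ is PSD and $S\ge1$, and write $A[S]=AD$. Then
$$\sum_iD_{ii}\,x_i(ADx)_i=(Dx)^tA(Dx)\ge0,\qquad1\le D_{ii}\le S.$$
Hence $A[S]$ is a $P_*((S-1)/4)$-matrix. For rational data, the method of [15] solves the rescaled problem in time polynomial in $S$ and the input length. The homotopy (3.1) has no turning points on it.

## 4 Examples

Each matrix $A$ below is positive definite. By Theorem 3.1, the path has no turning point in the original units. Remark 3.2 applies after rescaling.

**Example 4.1** (the discrete Laplacian). Let $n=2k+1$ and $(Ax)_i=2x_i-x_{i-1}-x_{i+1}$, with $x_0=x_{n+1}=0$. Let $K$ consist of the even indices. Then $M=2I$, and the least eigenvalue of $BB^t$ is
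$$4\sin^2\frac{\pi}{2k+2}\ \ge\ \frac4{(k+1)^2}.$$
So Corollary 3.1(b) applies with $R=n^2$. For an integer $S=n^{O(1)}$, the matrix $A[S]$ is a tridiagonal $M$-matrix with polynomially bounded integer entries. For a suitable right-hand side and suitable $x^0$, the path with $z_1^0=z_2^0=e$ has at least $3^{(n-1)/2}-1$ turning points. In contrast, simple principal pivoting solves every $M$-matrix problem in $O(n)$ pivots [9].

**Example 4.2** (every right-hand side). With the same $n$ and $K$, let $(Ax)_i=x_i-x_{i-1}+x_{i+1}$. Then $A+A^t=2I$, $M=I$ and $Be=0$. The least eigenvalue of $BB^t$ is as in Example 4.1. Corollary 3.2 with $v=e$ gives
$$\theta(q,A[S])\ge3^{(n-1)/2}-1\qquad\text{for every }q\text{ and every }S\ge(n+\|q\|)^c.$$
This includes $q=e$, for which the unique solution is $x=0$.

**Example 4.3** (random matrices). Let $A=C+7\sqrt{n\log n}\,I$, where $C$ has independent standard Gaussian entries. Fix $K$ with $|K|=k=\lfloor n/25\rfloor$. We claim that, with probability tending to one, $A$ is positive definite and
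$$\theta(q,A[S])\ge3^{k}-1\qquad\text{for every }q\text{ and every }S\ge(n+\|q\|)^c.$$

Put $m=n-k\ge24k$. Each estimate below holds with probability tending to one. First, $\|C\|\le3\sqrt n$, so $A$ is positive definite.

The functions $\min_{\|y\|=1}\|B^ty\|_1$ and $\|Be\|$ are $\sqrt m$-Lipschitz in the entries of $B$. The mean of the first is at least $0.59m$ by Lemma 2.3. The mean of the second is at most $\sqrt{mk}\le0.21m$. Gaussian concentration gives
$$\min_{\|y\|=1}\|B^ty\|_1\ge m/2,\qquad\|Be\|\le m/4.$$
The first inequality implies $\|(BB^t)^{-1}\|\le4/m$. By comparison of support functions, it also shows that the image of $[-\frac12,\frac12]^m$ under $B$ contains the ball of radius $m/4$. Hence $Bv=0$ for some $v\in[\frac12,\frac32]^m$.

Choose the such $v$ that is closest to $e$. It depends only on $B$, so it is independent of $C_{JJ}$. A union bound gives $\|C_{JJ}v\|_\infty\le3\sqrt{n\log n}$. Therefore $Mv\ge\frac12\sqrt{n\log n}\,e$, and Corollary 3.2 proves the claim.

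## 5 Conclusion

The KKT homotopy path is monotone for all right-hand sides and initial points exactly on the PSD matrices. For almost every matrix, the worst case over units, right-hand sides and open sets of initial points is $2^{\Theta(n)}$ turning points. A matrix class closed under positive column scaling can have a bound polynomial in $n$, valid for all right-hand sides and almost all initial points, only if its members have off-diagonal rank $O(\log n)$.

The open sets of initial points in our lower bounds are chosen for the purpose, and we make no claim about a randomly chosen initial point. Corollary 3.3 does not cover algorithms whose steps leave $\mathcal N$. The exact exponential rate in (3.19) remains open.
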